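# PATH-COUNTING RULE MODELS ARE LEARNABLE FROM A SINGLE INCOMPLETE DATABASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Faithful rule extraction shows that a cell completion model and a Datalog program make the same predictions. It leaves open whether training produces accurate predictions. We prove that path-counting models with hard thresholds can be learned from the one database they are meant to complete. The database is *arbitrary*, and only the positions of the nulls are random. Since the same cells serve as labels and as evidence, both data splitting and leave-one-out training can fail, even with one free parameter. Our learner instead deletes a few cells and counts a few others twice. It comes within $\varepsilon$ of the best model once the number of cells is *linear in the number of parameters*, up to factors polynomial in the depth, in $1/\varepsilon$, and in the logarithm of the database size. The result extends to signed weights and to branching and cyclic rules. Its core is a random restriction theorem for real polynomials on the Boolean cube, with polynomial dependence on the degree.

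## 1 INTRODUCTION

Missing cells in medical, financial and administrative tables often have to be inferred from the rest of the same database. Users then need to know why a value was proposed and how often such proposals are wrong. Faithful rule learning answers the first question (Tena Cucala et al., 2022; Wang et al., 2024). For tables, the Multi-Chain (MC) model (Anonymous, n.d.) thresholds a weighted count of paths, and each trained instance has an equivalent Datalog program.

The second question is not answered by standard learning theory, because there is no independent training set. A cell used as a label must be withheld from the evidence, which changes the scores of other cells. For example, a rule requiring 900 supporting paths may be right everywhere when true values have 1000 paths. Once a quarter of the evidence is withheld, it may never fire. Existing relational guarantees concern separately sampled training fragments or likelihood estimation (Kuželka et al., 2018; Kuželka & Davis, 2019).

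We show that the withheld evidence can be replaced without knowing it. If a small random set of cells is deleted and another is counted twice, the sign of any low-degree score is unlikely to change. This needs no margin and no bound on weights, path counts or the frequency of constants.

Our contributions are: (i) a learner for low-degree completion models whose sample complexity is linear in the capacity of the class, which is impossible for general models (Section 3); (ii) the restriction theorem behind it (Section 4); and (iii) to our knowledge, the first guarantee on the completion error of learned MC models over arbitrary databases (Section 5).

## 2 BACKGROUND

**MC Models.** A *path schema* is a sequence of triples $(P,k,k')$, each naming a table and two of its columns. A path $c_0,\dots,c_\ell$ *matches* it if each consecutive pair of constants occurs in the specified columns of some row. Given a null cell and a candidate $c$, an MC model of depth $L$ considers every schema of length at most $L$. It counts the distinct matching paths from the known constants of the row to $c$, and predicts $c$ if a weighted sum of these counts exceeds a threshold $\beta$. Each weight is a polynomial of degree at most $L$ in the parameters (Anonymous, n.d., Lemma 3.4 and Equation 8). Our results hold whether or not incomplete rows may support paths.

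**Random Nulls.** Fix any complete database $\mathcal D$ with $|\mathcal D|\ge2$ rows and arity at most $\nu$. Designate any $n$ of its cells as *maskable*. A *mask* $x\in\{0,1\}^n$ reveals cell $i$ if $x_i=1$ and replaces it by a null otherwise. The bits $x_i$ are independent with mean $p\in(0,1)$, which is known, and $q=1-p$. A row may contain several nulls.

Each maskable cell $i$ has a set $V_i$ of acceptable constants and a probability distribution $\mu_i$ on a finite list of candidates. For instance, $\mu_i$ may be uniform on the true value and one negative example, which gives the balanced accuracy used to evaluate MC models. These objects are fixed before $x$ is drawn. The learner sees the masked database, all $\mu_i$, and the sets $V_i$ of revealed cells.

**Scores and Errors.** A *model* $h$ assigns a real score to each masked database, null cell and candidate. It predicts the candidates with positive score, so thresholds are absorbed into scores. Let $Q_{h,i,c}(u)$ be the score of $c$ for cell $i$ under mask $u$, with cell $i$ made null in any case. It does not depend on $u_i$.

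We identify each function on $\{0,1\}^n$ with its unique multilinear polynomial, which can be evaluated at any $u\in\mathbb R^n$. The *degree* of $h$ on $\mathcal D$ is the largest degree of the $Q_{h,i,c}$. Define
$$h_i(u)=\{c\in\operatorname{supp}\mu_i: Q_{h,i,c}(u)>0\},\qquad \ell_i(h,u)=\mu_i\big(h_i(u)\,\triangle\,V_i\big).$$
The error on the missing cells, normalized by their expected number, is
$$\mathrm{err}(h)=\frac1{qn}\sum_{i:\,x_i=0}\ell_i(h,x).$$

A class $\mathcal H$ has *capacity* $d\ge1$ if, for each $u\in\{0,1,2\}^n$, its models produce at most $\exp(d)$ tuples $(h_1(u),\dots,h_n(u))$. A finite class has capacity $\max\{1,\ln|\mathcal H|\}$. Degree bounds $D$ are positive integers. Unless stated otherwise, $C$ denotes a constant depending only on $p$.

## 3 LEARNING FROM A SINGLE DATABASE

### 3.1 TWO OBSTACLES

*Splitting* uses a fixed fraction of the revealed cells, chosen at random, as labels and the rest as evidence. *Leave-one-out* predicts each revealed cell from all the others. In both cases, the selected model is then applied to the whole masked database.

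**Proposition 3.1.** *There are MC models of rank 2 and depth 3, differing only in $\beta$, and databases with $n\to\infty$ on which the following holds. Minimizing the splitting or leave-one-out error gives expected error $1/2-o(1)$, whereas $\beta=0$ has expected error at most $1/3$.*

For general models, changing the learner does not restore the usual linear sample complexity.

**Proposition 3.2.** *Let $p=1/2$, let $D\ge144$ be an even square, and let $D$ divide $n$. There is a class of at most $2^{6n/\sqrt D}$ models of degree at most $D$ such that every learner, on some database, has expected error at least $1/3$ above that of a model in the class.*

Thus $\Omega(d\sqrt D)$ cells can be necessary. Taking $D=n$ shows that unrestricted models can require $\Omega(d^2)$ cells.

### 3.2 THE DELETE-AND-DOUBLE LEARNER

---

**Algorithm 1:** Delete-and-Double Learning.

---

**Input:** A database masked by $x$, a class $\mathcal H$, and a rate $0<\eta\le1/4$.
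**Output:** A model $\hat h\in\mathcal H$.

1. **foreach** null cell $j$ **do** $y_j:=0$;
2. **foreach** revealed cell $j$ **do** independently set $y_j:=0$ or $y_j:=2$ with probability $\eta$ each, and $y_j:=1$ otherwise;
3. define $\mathrm{val}(h):=\frac1{p\eta n}\sum_{i:\,x_i=1,\,y_i=0}\ell_i(h,y)$;
4. define $\mathrm{dis}(h):=\frac1{qn}\sum_{i:\,x_i=0}\mu_i\big(h_i(x)\,\triangle\,h_i(y)\big)$;
5. **return** a minimizer $\hat h$ of $\mathrm{val}(h)+\mathrm{dis}(h)$;

---

Algorithm 1 first reweights the evidence (lines 1–2) and uses the deleted cells as labels (line 3). It also measures how much the reweighting changes the predictions for the null cells, which needs no labels (line 4). The objective takes finitely many values, so a minimizer exists.

The scores at $y$ can be computed from revealed data. Let $A=\{j:y_j=1\}$ and $B=\{j:y_j=2\}$. An affine function satisfies $f(2)=2f(1)-f(0)$, so every multilinear $Q$ satisfies
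$$Q(y)=\sum_{T\subseteq B}2^{|T|}(-1)^{|B\setminus T|}\,Q(\mathbf 1_{A\cup T}).\tag{1}$$
All masks on the right reveal only cells already revealed by $x$.

**Lemma 3.3.** *Let $\mathcal H$ have capacity $d$ and put $v=1/(pq\eta)$. There is a random variable $\Delta\ge0$ such that*
$$|\mathrm{err}(h)-\mathrm{val}(h)|\le\mathrm{dis}(h)+\Delta\qquad\text{for all }h\in\mathcal H.$$
*If $vd\le n$, then $\mathbb E\Delta\le3\sqrt{vd/n}$. If $t\ge0$ and $v(d+t)\le n$, then $\Pr\big[\Delta>3\sqrt{v(d+t)/n}\big]\le e^{-t}$.*

This gives an error certificate for any model in the class, however it was trained. The main task is to show that $\mathrm{dis}(h)$ is small for each fixed low-degree model, so that the objective does not penalize the best one. Section 4 does this and yields our main result.

**Theorem 3.4.** *Let $\mathcal H$ have capacity $d$, and run Algorithm 1 with $\eta=\min\{1/4,\;D^{-4}\sqrt{d/n}\}$. For every database and every $h\in\mathcal H$ of degree at most $D$ on it,*
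$$\mathbb E\big[(\mathrm{err}(\hat h)-\mathrm{err}(h))_+\big]\le C\,D^2\,(d/n)^{1/4}.$$

The comparison model $h$ may be chosen with knowledge of the complete database, though not of $x$. It uses all revealed evidence. Hence $O(D^8d/\varepsilon^4)$ cells suffice for excess error $\varepsilon$. By Proposition 3.2, both the factor $d$ and some power of $D$ are necessary.

## 4 EXTRAPOLATING POLYNOMIAL SCORES

Write $R\sim\tau$ for a random set that contains each coordinate independently with probability $\tau$, and is independent of $x$. The subscript in $\mathbb E_{x_R}$ and $\mathrm{Var}_{x_R}$ means that only the coordinates in $R$ are random.

### 4.1 RANDOM RESTRICTIONS

We begin with bounded rational functions.

**Lemma 4.1.** *Let $g=F/G$, where $F$ and $G$ have degree at most $D$. Suppose that $G\neq0$ and $0\le g\le1$ everywhere on $\{0,1\}^n$. If $R\sim\tau$ with $\tau\le1/2$, then $\mathbb E\,\mathrm{Var}_{x_R}(g)\le D\sqrt\tau$.*

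Intuitively, multiplication by $g$ maps a large subspace of the polynomials of degree at most $k$ back into that space. A dimension count then limits the high-frequency part of $g$.

Let $\phi_S(x)=\prod_{j\in S}\big((x_j-p)/\sqrt{pq}\big)$. These functions form an orthonormal basis.

**Definition 4.2.** Let $Q$ have no zero on $\{0,1\}^n$. For $R\subseteq[n]$, write $Q=\sum_{S\subseteq R}Q^R_S\,\phi_S$, where each $Q^R_S$ depends only on coordinates outside $R$. The *energy* and the *mean degree* of the restriction are
$$W_R=\sum_{S\subseteq R}(Q^R_S)^2=\mathbb E_{x_R}Q^2>0,\qquad I_R=\frac1{W_R}\sum_{S\subseteq R}|S|\,(Q^R_S)^2 .$$

Since $\mathrm{Var}_{x_R}(Q)\le I_RW_R$, a small mean degree says that the restriction is nearly constant relative to its own size.

**Theorem 4.3.** *Let $Q$ have degree at most $D$ and no zero on $\{0,1\}^n$. If $R\sim\tau$ with $0<\tau\le1$, then*
$$\mathbb E\,I_R\le C\,D^{7/2}\sqrt\tau .$$

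The bound is independent of $n$ and of the coefficients. The restriction lemma of Kabanets et al. (2017) has a factor $(\log(1/\tau))^{O(D^2)}$, which would be too large for the logarithmic degrees in Section 5.

To see the idea, fix a random $\delta$-fraction of the free coordinates. If their values were drawn with probability proportional to the remaining energy, the mean degree would shrink by exactly $1-\delta$ on average. They are actually drawn without this bias. However, the mean degree is itself a bounded rational function of the fixed coordinates, so Lemma 4.1 shows that the bias matters little.

### 4.2 DELETING AND DOUBLING

**Theorem 4.4.** *Let $x,y$ be distributed as in Algorithm 1. Every multilinear polynomial $Q$ of degree at most $D$ satisfies*
$$\mathrm{flip}(Q):=\Pr\big[\mathbf 1\{Q(x)>0\}\ne\mathbf 1\{Q(y)>0\}\big]\le C\,D^4\sqrt\eta .$$

Doubling cannot be replaced by giving every retained cell the weight $1/(1-\eta)$. For example, $Q(x)=1+\eta/2-x_1$ is always positive, but this rescaling makes it negative whenever cell 1 is retained.

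## 5 LEARNING PATH-COUNTING MODELS

MC models need not have low degree. They count distinct paths of constants, so a step is available as soon as *some* row supports it. This disjunction may involve arbitrarily many cells.

**Definition 5.1.** A *ground condition* is a function $\bigvee_k\bigwedge_{j\in T_k}x_j$ whose *terms* $T_k$ are pairwise disjoint, possibly empty, and each contained in one row. An *$(L,M)$-count score* is a real linear combination of products of at most $L$ ground conditions, all drawn from a set of at most $M$ conditions.

A condition with many terms is almost certain to hold. Replacing these conditions by 1 leaves a polynomial of logarithmic degree.

**Lemma 5.2.** *Let $L,M\ge1$ and $D=L\nu\lceil(2/p)^\nu\ln(2Mn)\rceil$. Every $(L,M)$-count score $Q$ satisfies $\mathrm{flip}(Q)\le CD^4\sqrt\eta+1/n$.*

**Theorem 5.3.** *Let $\mathcal H$ be a class of MC models of depth $L$ with $s$ real parameters, including $\beta$, and let all candidates be constants of $\mathcal D$. For a rate $\eta$ depending only on $p,\nu,L,s,n$ and $|\mathcal D|$, Algorithm 1 satisfies, for every $h\in\mathcal H$,*
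$$\mathbb E\big[(\mathrm{err}(\hat h)-\mathrm{err}(h))_+\big]\le C_{p,\nu}\,(L\log|\mathcal D|)^2\left(\frac{s\log(L|\mathcal D|)}{n}\right)^{1/4}.$$

The output is an ordinary MC model, applied to the unweighted masked database. Its faithful Datalog program (Anonymous, n.d., Theorem 4.4) therefore has the same guarantee. The bound does not involve the counting cutoffs that govern the length of the extracted rules.

**Other Rule Shapes.** The proof uses neither the signs of the weights nor the chain shape. Consider any bodies with at most $L$ atoms, and count their distinct matches on a set of variables that includes all variables shared between atoms. Once the counted variables and the head are instantiated, each atom is a ground condition, and only $O_\nu(|\mathcal D|)$ such conditions are satisfiable. Theorem 5.3 thus also holds for these branching and cyclic patterns, with weights given by any polynomials of degree at most $L$ in $s$ parameters.

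**Hidden Candidate Lists.** Suppose that $\mu_i$ is visible only for revealed cells. The learner can then minimize $\mathrm{val}$ alone and output the predictions $\hat h_i(y)$. These predictions satisfy the bounds of Theorems 3.4 and 5.3.

## 6 LIMITATIONS AND FUTURE WORK

Our results concern sample complexity, and we give no efficient method for the minimization in Algorithm 1. The exponents of $D$ and $1/\varepsilon$ are probably not optimal, and Theorem 5.3 is not numerically informative at current benchmark sizes. We assume independent nulls with a common rate and a loss that is additive over candidates. Value-dependent missingness, ranking losses and recursive application of the learned rules remain open.

### REPRODUCIBILITY STATEMENT

Appendix B proves every numbered result and states the three non-elementary theorems it uses. No experiments are involved.

## A EXTENDED RELATED WORKS

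**Relational Learning Theory.** Kuželka et al. (2018) learn from a complete fragment induced by randomly sampled constants. Kuželka & Davis (2019) are closest to our setting, since their facts are missing completely at random. They study likelihood-based learning of Markov logic networks, whereas we bound the errors of thresholded predictions.

**Validation.** Leave-one-out analyses typically treat one fixed procedure under a stability assumption (Devroye & Wagner, 1979; Chatterjee et al., 2025). Proposition 3.1 shows that selecting among counting models by this estimate can fail. Our weights are a sparse form of the double-or-nothing bootstrap (see Owen & Eckles, 2012). Transferring an error bound through unlabeled disagreement follows Kääriäinen (2005). Proposition 3.2 uses a standard random linear code and serves only to delimit our theorem. Gastpar et al. (2024) use a related linear-algebraic obstruction.

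**Polynomial Threshold Functions.** Theorem 4.3 follows a line of work by Kane (2014) and Kabanets et al. (2017), whose bounds on the cube are at least exponential in the degree. Polynomial dependence is known in Gaussian space (Kelley & Meka, 2022). Lemma 4.1 adapts Kronecker's observation that rational functions have Hankel operators of low rank (see Peller, 2003). Dimension counting for threshold functions goes back to Aspnes et al. (1994).

Theorem 4.3 also implies a noise sensitivity bound of $O(D^{7/2}\sqrt\tau)$, a weak form of the conjecture of Gotsman & Linial (1994). We recall a 2026 OpenAI preprint announcing the sharper average sensitivity bound $O(D\sqrt n)$ by an operator argument on the same filtration by degree. That recollection suggested our use of the filtration. We have not verified the preprint, do not rely on it, and claim no priority for this consequence. Noise sensitivity alone does not directly give Theorem 4.4, because $y$ lies outside the cube.

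## B PROOFS

We use the following published results.

* **Khintchine's inequality** (Szarek, 1976). A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$.
* **Hypercontractivity** (O'Donnell, 2014, Chapter 10). Put $\kappa=3/\sqrt{\min(p,q)}$. Then $\big\|\sum_Sa_S\phi_S\big\|_4^2\le\sum_S\kappa^{|S|}a_S^2$. Note that $\kappa^2\ge18$.
* **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). Any $m\ge1$ polynomials of degree at most $L\ge1$ in $s$ real variables take at most $(8eLm)^s$ sign vectors in $\{-,0,+\}^m$.

### Proof of Proposition 3.1

Let $3$ divide $n$, and call $i$ *heavy* if $i\le2n/3$. Use four binary tables:

* $\mathtt{Val}$ contains $(a_i,\mathit{yes})$ for all $i\le n$. Its second cells are the maskable cells.
* $\mathtt{Peer}$ contains $(a_i,a_j)$ for all heavy $i$ and all $j\le n$.
* $\mathtt{Link}$ contains $(\mathit{yes},\mathit{yes})$ and $(\mathit{yes},\mathit{no})$.
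* $\mathtt{Hint}$ contains $(a_i,\mathit{yes})$ for all $i\le n$.

Let $V_i=\{\mathit{yes}\}$ and let $\mu_i$ be uniform on $\{\mathit{yes},\mathit{no}\}$. One rank component gives weight 1 to the schema $(\mathtt{Peer},1,2),(\mathtt{Val},1,2),(\mathtt{Link},1,2)$. The other gives weight 1 to $(\mathtt{Hint},1,2)$. All other weights are 0.

Suppose that $k$ revealed cells serve as evidence. For a heavy cell, the weighted counts of $\mathit{yes}$ and $\mathit{no}$ are $k+1$ and $k$. Its loss is 0 if $\beta\in[k,k+1)$ and $1/2$ otherwise. For any other cell the counts are 1 and 0, so its loss is 0 if $\beta\in[0,1)$ and $1/2$ otherwise. Thus $\beta=0$ has expected error at most $1/3$.

Under either protocol, with probability $1-o(1)$, most labels are heavy and training uses a single value $k$ with $1\le k<\sum_jx_j$. Every minimizer then lies in $[k,k+1)$. With all $\sum_jx_j$ revealed cells as evidence, it has loss $1/2$ on every null cell. $\square$

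### Proof of Proposition 3.2

**Construction.** Split the cells into blocks of size $D$. Put $K=D/2+3\sqrt D$ and $r=6\sqrt D$. Draw independent uniform vectors in $\mathbb F_2^K$: a public vector $g_i$ for each cell and a secret vector $w$ for each block. Cell $i$ holds the bit $\langle g_i,w\rangle$, which is its only acceptable value, and $\mu_i$ is uniform on $\{0,1\}$.

A model guesses the first $r$ coordinates of every secret. It gives a bit score 1 if the guess and the revealed cells of the block force that bit, and score 0 otherwise. There are $2^{6n/\sqrt D}$ guesses. Each score depends on at most $D$ mask bits, so it has degree at most $D$.

**Errors.** Fix a null cell $i$, and let $m$ be the number of revealed cells in its block. Since $\mathbb E(m-D/2)^2=D/4$, we have $|m-D/2|\le2\sqrt D$ with probability at least $15/16$. Condition on such an $m$.

The model with the correct guess is right if the $m$ revealed vectors, restricted to their last $K-r$ coordinates, span $\mathbb F_2^{K-r}$. A union bound over nonzero linear functionals bounds the failure probability by $2^{K-r-m}\le2^{-\sqrt D}$.

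The vector $g_i$ lies in the span of the revealed vectors with probability at most $2^{m-K}\le2^{-\sqrt D}$. When it does not, the missing bit is uniform given everything the learner sees, and every prediction has expected loss $1/2$.

With $\gamma=1/16+2^{-12}$, the expected gap is at least $(1-\gamma)/2-\gamma>1/3$. The spanning events do not depend on the learner, so we can fix vectors $g_i$ that attain this gap for all learners. For each learner, some choice of secrets then attains it. $\square$

### Proof of Lemma 3.3

Let $\mathrm{err}'(h)=\frac1{qn}\sum_{i:x_i=0}\ell_i(h,y)$ and $\Delta=\sup_h|\mathrm{val}(h)-\mathrm{err}'(h)|$. The triangle inequality gives $|\mathrm{err}(h)-\mathrm{err}'(h)|\le\mathrm{dis}(h)$, which proves the first claim.

Now condition on $y$. We have
$$\mathrm{val}(h)-\mathrm{err}'(h)=\frac1n\sum_{i:\,y_i=0}\zeta_i\,\ell_i(h,y),\qquad \zeta_i=\frac{x_i}{p\eta}-\frac{1-x_i}{q}.$$
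The losses $\ell_i(h,y)\in[0,1]$ are fixed and form at most $e^d$ vectors. The bits $x_i$ with $y_i=0$ are independent with mean $p\eta/(q+p\eta)$. Hence $\mathbb E\zeta_i=0$, $\mathbb E\zeta_i^2=v$ and $|\zeta_i|\le v$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, for $0<\lambda\le1/v$ we obtain
$$\mathbb E\,e^{\lambda n\Delta}\le2\exp(d+\lambda^2vn).$$
Jensen's inequality with $\lambda=\sqrt{d/(vn)}$ gives the expectation bound, because $\ln2\le d$. Markov's inequality with $\lambda=\sqrt{(d+t)/(vn)}$ bounds the stated tail probability by $2e^{-d-2t}\le e^{-t}$. $\square$

### Proof of Lemma 4.1

**The Uniform Cube.** First let $g=F/G$ satisfy the hypotheses on $\{-1,1\}^n$ with the uniform measure. Write $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(\sigma)=\prod_{j\in S}\sigma_j$. We claim that
$$\sum_S\sqrt{|S|}\,\hat g(S)^2\le D/\sqrt2.\tag{2}$$

Let $\mathcal P_k$ be the space of functions of degree at most $k$, with $\mathcal P_k=\{0\}$ for $k<0$. For $0\le k\le n$, let $H_k:\mathcal P_k\to\mathcal P_k^\perp$ map $f$ to the orthogonal projection of $gf$. Replacing $g$ by $g-1/2$ does not change $H_k$, so its operator norm is at most $1/2$.

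If $f\in\mathcal P_{k-D}$, then both $Gf$ and $g\cdot Gf=Ff$ lie in $\mathcal P_k$. Thus $Gf\in\ker H_k$. Multiplication by $G$ is injective, so
$$\operatorname{rank}H_k\le\dim\mathcal P_k-\dim\mathcal P_{k-D}.$$
When these bounds are summed over $k$, each character is counted at most $D$ times. The Frobenius norms therefore satisfy
$$\sum_k\|H_k\|_{\mathrm F}^2\le\tfrac14\sum_k\operatorname{rank}H_k\le\tfrac14D\,2^n.$$

The entry of $H_k$ from $\chi_T$ to $\chi_{T'}$ is $\hat g(T\triangle T')$, where $|T|\le k<|T'|$. Hence also
$$\sum_k\|H_k\|_{\mathrm F}^2=\sum_S\hat g(S)^2\sum_T\big(|T\triangle S|-|T|\big)_+.$$
For uniform $T$, the difference $|T\triangle S|-|T|$ is a sum of $|S|$ independent uniform signs. By symmetry and Khintchine's inequality, the inner sum is at least $2^{n-1}\sqrt{|S|/2}$. This proves (2).

Let $\sigma'$ be obtained from a uniform $\sigma$ by flipping the coordinates in $R\sim\tau$. Since $1-(1-2\tau)^k\le\min\{1,2\tau k\}\le\sqrt{2\tau k}$, inequality (2) gives
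$$\tfrac12\,\mathbb E\big(g(\sigma)-g(\sigma')\big)^2=\sum_S\big(1-(1-2\tau)^{|S|}\big)\hat g(S)^2\le D\sqrt\tau.\tag{3}$$

**The Biased Cube.** Draw independent masks $x^{+1}$ and $x^{-1}$, and set $x(\sigma)_j=x^{\sigma_j}_j$. For fixed masks, $x(\sigma)_j$ is affine in $\sigma_j$, so (3) applies to $\sigma\mapsto g(x(\sigma))$. After averaging over the masks, the pair $(x(\sigma),x(\sigma'))$ consists of a random mask and a copy resampled on $R$. The left side of (3) thus averages to $\mathbb E\,\mathrm{Var}_{x_R}(g)$. $\square$

### Proof of Theorem 4.3

Let $J(\tau)=\mathbb E\,I_R$ for $R\sim\tau$, and put $\delta=1/(\kappa^2D)\le1/18$. Suppose that $\tau\le1/2$. Form $R'$ by selecting each element of $R$ independently with probability $\delta$, and let $R_1=R\setminus R'$. Then $R_1\sim(1-\delta)\tau$.

**An Identity.** Fix $R$, $R'$ and the coordinates outside $R$. For $U\subseteq R$ put $a_U=Q^R_U/\sqrt{W_R}$. Then $\sum_Ua_U^2=1$, and $a_U=0$ if $|U|>D$. For $S\subseteq R_1$,
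$$\frac{Q^{R_1}_S}{\sqrt{W_R}}=a_S+G_S,\qquad\text{where }G_S=\sum_{\emptyset\ne T\subseteq R'}a_{S\cup T}\,\phi_T .$$
Let $Z=W_{R_1}/W_R=\sum_{S\subseteq R_1}(a_S+G_S)^2$. By orthonormality,
$$\mathbb E_{x_{R'}}Z=1,\qquad \mathbb E_{x_{R'}}[Z\,I_{R_1}]=\sum_{U\subseteq R}|U\cap R_1|\,a_U^2 .$$
It follows that
$$\mathbb E_{x_{R'}}I_{R_1}=\sum_{U\subseteq R}|U\cap R_1|\,a_U^2-\mathrm{Cov}_{x_{R'}}(Z,I_{R_1}).$$
The numbers $a_U$ do not depend on $R'$, so the sum averages to $(1-\delta)I_R$ over the choice of $R'$. Taking all expectations and applying Cauchy–Schwarz gives
$$J((1-\delta)\tau)\le(1-\delta)J(\tau)+\sqrt{\mathbb E\,\mathrm{Var}_{x_{R'}}(Z)\cdot\mathbb E\,\mathrm{Var}_{x_{R'}}(I_{R_1})}.\tag{4}$$

**The Variance of $Z$.** Up to an additive constant, $Z$ equals $2\sum_Sa_SG_S+\sum_SG_S^2$. In this step, norms are over $x_{R'}$, and $\sum'$ ranges over the sets $U\subseteq R$ that meet $R'$. Pointwise Cauchy–Schwarz gives
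$$\Big\|\sum_Sa_SG_S\Big\|_2^2\le\sum_S\|G_S\|_2^2={\sum}'a_U^2 .$$
The triangle inequality, hypercontractivity, and Cauchy–Schwarz with $\sum_U a_U^2=1$ give
$$\Big\|\sum_SG_S^2\Big\|_2^2\le\Big(\sum_S\|G_S\|_4^2\Big)^2\le\Big({\sum}'\kappa^{|U\cap R'|}a_U^2\Big)^2\le{\sum}'\kappa^{2|U\cap R'|}a_U^2 .$$
Since $\kappa^2\ge8$,
$$\mathrm{Var}_{x_{R'}}(Z)\le{\sum}'\big(8+2\kappa^{2|U\cap R'|}\big)a_U^2\le3{\sum}'\kappa^{2|U\cap R'|}a_U^2 .$$
Now average over $R'$. For $|U|\le D$, bounding $\mathbf 1\{U\cap R'\ne\emptyset\}$ by $\sum_{j\in U}\mathbf 1\{j\in R'\}$ yields
$$\mathbb E\big[\kappa^{2|U\cap R'|}\,\mathbf 1\{U\cap R'\ne\emptyset\}\big]\le|U|\,\delta\kappa^2(1+\delta\kappa^2)^{D-1}\le3\delta\kappa^2|U| .$$
Therefore
$$\mathbb E\,\mathrm{Var}_{x_{R'}}(Z)\le9\kappa^2\delta\,J(\tau).\tag{5}$$

**The Variance of the Mean Degree.** Condition instead on $R_1$. The set $R'$ then contains each remaining coordinate independently with probability
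$$\frac{\delta\tau}{1-(1-\delta)\tau}\le2\delta\tau\le\frac12 .$$
By Definition 4.2, $I_{R_1}/D$ takes values in $[0,1]$. It is a quotient of polynomials of degree at most $2D$ in the remaining coordinates, with positive denominator. Lemma 4.1 gives
$$\mathbb E\,\mathrm{Var}_{x_{R'}}(I_{R_1})\le D^2\cdot2D\sqrt{2\delta\tau}\le3D^3\sqrt{\delta\tau}.\tag{6}$$

**Solving the Recurrence.** Insert (5) and (6) into (4), and use $\sqrt{ab}\le a/4+b$ with $a=\delta J(\tau)$. For $\tau\le1/2$ this gives
$$J((1-\delta)\tau)\le\Big(1-\frac{3\delta}4\Big)J(\tau)+27\kappa^2D^3\sqrt{\delta\tau}.$$
Let $K=216\kappa^3D^{7/2}$, so that the last term equals $\delta K\sqrt\tau/8$. If $\tau\le1/2$ and $J(\tau)\le K\sqrt\tau$, then
$$J((1-\delta)\tau)\le(1-5\delta/8)K\sqrt\tau\le K\sqrt{(1-\delta)\tau}.$$
For $\tau\ge1/4$ we have $J(\tau)\le D\le K\sqrt\tau$. Every smaller positive $\tau$ equals $(1-\delta)^k\tau_0$ for some integer $k\ge1$ and some $\tau_0\in[1/4,1/2]$. Induction on $k$ gives $J(\tau)\le K\sqrt\tau$. $\square$

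### Proof of Theorem 4.4

Subtracting a sufficiently small positive constant from $Q$ preserves $\mathbf 1\{Q>0\}$ on the finite set $\{0,1,2\}^n$ and removes all zeros there. We may therefore assume that $Q$ has no zero on this set.

Put $\tau=2D\eta/q$. If $\tau>1$, the claim is trivial. Otherwise draw $R\sim\tau$, and generate $y$ as follows. Outside $R$, set $y_j=x_j$. Inside $R$, set $y_j=x_j(1+\xi_j)$, where the independent variables $\xi_j$ equal $1$ and $-1$ with probability $q/(2D)$ each, and 0 otherwise. Since $\tau q/(2D)=\eta$, the pair $(x,y)$ has the required law.

Condition on $R$ and the coordinates outside it. Put $b=Q^R_\emptyset$ and $\Gamma=\sum_{S\ne\emptyset}(Q^R_S)^2$. For $j\in R$, the variables $y_j$ are independent with mean $p$ and variance $pq(1+1/D)$. Thus the $\phi_S(y)$ with $S\subseteq R$ are orthogonal, with second moments $(1+1/D)^{|S|}$. Consequently,
$$\mathbb E(Q(x)-b)^2=\Gamma,\qquad\mathbb E(Q(y)-b)^2\le3\Gamma .$$

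If $I_R\le1/2$, then $\Gamma\le I_RW_R$ and $b^2=W_R-\Gamma\ge W_R/2$. By Chebyshev's inequality, $Q(x)$ and $Q(y)$ both have the sign of $b$ except with probability at most $4\Gamma/b^2\le8I_R$. If $I_R>1/2$, the bound $8I_R$ on the flip probability is trivial. Theorem 4.3 now gives
$$\mathrm{flip}(Q)\le8\,\mathbb E\,I_R\le CD^4\sqrt\eta.\qquad\square$$

### Proof of Theorem 3.4

By Lemma 3.3 and the choice of $\hat h$,
$$\mathrm{err}(\hat h)\le\mathrm{val}(\hat h)+\mathrm{dis}(\hat h)+\Delta\le\mathrm{val}(h)+\mathrm{dis}(h)+\Delta\le\mathrm{err}(h)+2\,\mathrm{dis}(h)+2\Delta .\tag{7}$$
Since $Q_{h,i,c}$ does not depend on coordinate $i$, its values at $x$ and $y$ are independent of $x_i$. Hence
$$\mathbb E\,\mathrm{dis}(h)=\frac1n\sum_i\sum_c\mu_i(c)\,\mathrm{flip}(Q_{h,i,c}).\tag{8}$$

Put $t=D^2(d/n)^{1/4}$. If $t^2>pq$, the claim follows from $\mathbb E\,\mathrm{err}(\hat h)\le1$. Otherwise $\eta=t^2/D^8\le1/4$, so $D^4\sqrt\eta=t$ and $vd/n=t^2/(pq)\le1$. Theorem 4.4 and (8) give $\mathbb E\,\mathrm{dis}(h)\le Ct$. Lemma 3.3 gives $\mathbb E\Delta\le3t/\sqrt{pq}$. Substituting into (7) proves the theorem.

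For hidden candidate lists, a minimizer $\hat h$ of $\mathrm{val}$ satisfies
$$\mathrm{err}'(\hat h)\le\mathrm{err}'(h)+2\Delta\le\mathrm{err}(h)+\mathrm{dis}(h)+2\Delta .$$
Here $\mathrm{err}'(\hat h)$ is the error of the predictions $\hat h_i(y)$, and the same estimates apply. $\square$

### Proof of Lemma 5.2

Let $r=\lceil(2/p)^\nu\ln(2Mn)\rceil$, and call a condition *long* if it has more than $r$ terms. Obtain $Q^\flat$ from $Q$ by replacing all long conditions by 1. Each remaining product depends on at most $L\nu r=D$ cells, so $Q^\flat$ has degree at most $D$.

Each cell belongs to $A=\{j:y_j=1\}$ independently with probability $p(1-2\eta)\ge p/2$. The terms of a condition are disjoint and have at most $\nu$ cells. Thus every long condition has a term contained in $A$, except with probability at most
$$M\big(1-(p/2)^\nu\big)^r\le1/n .$$
On this event, $Q$ and $Q^\flat$ agree on all masks that reveal $A$. Hence $Q(x)=Q^\flat(x)$, and $Q(y)=Q^\flat(y)$ by (1). Applying Theorem 4.4 to $Q^\flat$ completes the proof. $\square$

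### Proof of Theorem 5.3

**Count Scores.** Fix a model, a null cell $i$ and a candidate. A path is counted for a schema exactly when its starting constant is visible in the incomplete row and every step is supported.

Visibility of the starting constant is a ground condition. Support of a step is also a ground condition, with one term for each row of $\mathcal D$ that has the required constants in the required columns. The term consists of the maskable cells of that row that must be revealed. Terms containing $i$ are dropped.

There are at most $\nu$ starting conditions and at most $\nu^2|\mathcal D|$ satisfiable step conditions. The constant $-\beta$ multiplies the empty product. Hence each score is an $(L+1,\,2\nu^2|\mathcal D|)$-count score. Since $n\le\nu|\mathcal D|$, Lemma 5.2 applies with $D=O_{p,\nu}(L\log|\mathcal D|)$.

**Capacity.** For a fixed Boolean mask, each score is a polynomial of degree at most $L$ in the $s$ parameters. By (1), this also holds at each $u\in\{0,1,2\}^n$. There are at most $m=(\nu|\mathcal D|)^2$ pairs of a cell and a candidate. The sign pattern bound gives capacity
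$$d=s\ln(8eLm)=O_\nu\big(s\log(L|\mathcal D|)\big).$$

**Error.** Choose $\eta$ as in Theorem 3.4 for these values of $D$ and $d$. Repeat its proof with Lemma 5.2 in place of Theorem 4.4. This adds $1/n$ to the bound on (8), and $1/n\le D^2(d/n)^{1/4}$. The expected positive part of the excess error is therefore at most $CD^2(d/n)^{1/4}$, which is the stated bound. $\square$
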